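# Sharp Outlier Bounds for Circulant Binary Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circulant binary embedding maps $N$ unit vectors of $\mathbb R^n$ to $\{\pm1\}^k$ in time $O(n\log n)$ per point. We ask how many points must be discarded so that every angle among the rest is preserved up to $\delta$. For Oymak's embedding with $k\gtrsim\delta^{-2}\log N$ bits, the worst-case probability of having to discard a fraction $e^{-t}$ is
$$\exp\big(-\Theta(\min\{\delta^2k,\ \delta\sqrt n,\ \delta^2n/t\})\big),$$
provided the last two terms exceed a power of $\log n$. This expression does not involve $N$, and it holds up to $\log N\sim\delta^2n/\log(1/\delta)$. In particular, for fixed $\delta$, one can embed $e^{cn}$ points with $O(\log N)$ bits after losing a fraction $\exp(-n/\mathrm{polylog}\,n)$ of them, and a loss of this size cannot be avoided. For fixed $\delta$, the same law holds without Hadamard preconditioning.

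## 1 Introduction

A binary embedding stores a unit vector $x\in\mathbb R^n$ as the $k$ bits $\operatorname{sgn}(Ax)$. Let $d_H(u,v)$ be the fraction of coordinates at which $u$ and $v$ have different signs, and let $\operatorname{ang}(x,y)$ be the angle between $x$ and $y$ divided by $\pi$. We call a pair *distorted* if
$$|d_H(Ax,Ay)-\operatorname{ang}(x,y)|>\delta .$$
With high probability, a dense Gaussian matrix with $k\sim\delta^{-2}\log N$ rows distorts no pair among $N$ given points. Oymak [13] studied the much faster map
$$A=R\,C_h\,D_r\,H\,D_b .$$
Here $n$ is a power of two, $D_v=\operatorname{diag}(v)$, and the random factors are independent:

- $R$ keeps a uniformly random set of $k\le n$ coordinates.
- $h$ and $r$ are standard Gaussian vectors, and $C_h$ is the circulant matrix with first row $h^*$.
- $H$ is the orthogonal Sylvester–Hadamard matrix, and $b$ is a vector of independent random signs.

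His guarantee uses $k\sim\delta^{-3}\log N$ bits and requires roughly $\log N\lesssim n^{1/3}$. His Theorem 2.4 extends the range to $\log N\lesssim\delta^3\sqrt n/\log^2n$ by setting aside a fraction $O(n^{-2})$ of the points.

We take the discarded fraction itself as the object of study. For a list $T$ of $N$ unit vectors, let $\operatorname{loss}(A,T)$ be the smallest fraction of its entries whose removal leaves no distorted pair. How large is the loss, and how far can $N$ grow while the loss stays small?

**Contributions:** We determine the worst-case tail of the loss up to absolute constants in the exponent, in a range that reaches $\log N$ proportional to $n$. This also answers two questions of [13]: whether the linear regime can be reached, and whether something fundamental happens at $\sqrt n$. The linear regime is impossible if every point must be kept, and possible once a tiny fraction is dropped. The scale $\sqrt n$ is fundamental, but it limits the reliability of the map and not the number of points.

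A single pair can be distorted with probability $e^{-C\delta\sqrt n}$, so a direct union bound over pairs stops at $\log N\sim\delta\sqrt n$. We show that these failures can be charged to one of the two points or to the matrix. What remains is rare enough for a union bound over $e^{\Omega(n)}$ pairs.

### 1.1 Related Literature

• **Fast binary embedding:** Yi, Caramanis and Price [17] showed that oblivious embeddings need order $\delta^{-2}\log N$ bits. Yu et al. [18] analyzed the plain circulant map $RC_hD_b$, and Dirksen and Stollenwerk [7] improved its variance bounds. The widest published range we know for a circulant construction is that of Dirksen, Mendelson and Stollenwerk [6]. With a double circulant matrix and random thresholds, they obtain the optimal number of bits for $\log N\lesssim\delta^2n/\mathrm{polylog}\,n$. None of these results reaches the linear regime.

• **Embedding with exceptions:** Exceptional pairs [1] and exceptional points [15] have both been studied for general metrics. In our setting, a small fraction of exceptional pairs follows from Markov's inequality. Exceptional points are harder, since the deleted points must cover every distorted pair.

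• **Techniques:** We use the chaos bound of Krahmer, Mendelson and Rauhut [11]. Separating a randomly signed vector into sparse and spread parts goes back to [2, 12], and the spreading of sparse vectors is central in [6]. Our level sets follow Bourgain [5] and Haviv and Regev [9]. Concentration for signs of correlated Gaussians appears in [3, 19] in terms of the condition number, whereas we need singular covariances. Our lower bounds use the classical Dirac comb [8].

## 2 Main results

Define the worst-case tail
$$\mathsf P_A(t)=\sup_T\ \mathbb P\big(\operatorname{loss}(A,T)\ge e^{-t}\big),$$
where $T$ ranges over lists of $N$ unit vectors. At $t=\log N$, this is the worst-case probability that some pair is distorted.

**Condition 2.1.** For a small absolute constant $c_0$ and a large absolute constant $C_0$, we have $0<\delta\le c_0$ and

1. $k\ge C_0\delta^{-2}\log N$,
2. $\log N\le c_0\delta^2n/\log(1/\delta)$,
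3. $2\le t\le\log N$ and $\Lambda:=\min\{\delta\sqrt n,\ \delta^2n/t\}\ge C_0\log^7n$.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that, under Condition 2.1,*
$$\exp(-C\min\{\delta^2k,\Lambda\})\le\mathsf P_A(t)\le\exp(-c\min\{\delta^2k,\Lambda\}).$$

Thus asking for a loss below $e^{-\delta\sqrt n}$ costs no more, in the order of the exponent, than asking for a loss below $e^{-2}$. Beyond that point, the exponents of the loss and of the failure probability have product of order $\delta^2n$. The next statement describes the typical loss in the linear regime.

**Corollary 2.3.** *Fix $\delta\le c_0$ and let $n\to\infty$. Assume items 1 and 2 of Condition 2.1, and let $\log N\ge C\delta^2n/\log n$. Then every list satisfies*
$$\operatorname{loss}(A,T)\le\exp(-c\delta^2n/\log^7n)$$
*with probability $1-o(1)$, and some list satisfies*
$$\operatorname{loss}(A,T)\ge\exp(-C\delta^2n/\log n)$$
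*with probability $1-o(1)$.*

For fixed $\delta$, the law does not depend on the Hadamard layer.

**Theorem 2.4.** *Let $B=RC_hD_b$ and $0<\delta\le c_0$. There are $c_\delta,C_\delta>0$, depending only on $\delta$, such that the following holds. Suppose $k\ge C_0\delta^{-2}\log N$, $\ 2\le t\le\log N\le c_\delta n$, and $\min\{\sqrt n,n/t\}\ge C_\delta\log^7n$. Then*
$$\exp(-C_\delta\min\{k,\sqrt n,n/t\})\le\mathsf P_B(t)\le\exp(-c_\delta\min\{k,\sqrt n,n/t\}).$$

The upper bound in Theorem 2.2 comes from a stronger statement. Each point can be accepted or rejected without looking at the other points.

**Theorem 2.5.** *Let $0<\varepsilon\le c$, and let $\tau\ge\varepsilon\sqrt n$ be an integer with $q:=\varepsilon^2n/\tau\ge\log^7n$. There is an event $\mathcal E$, and for each unit vector $x$ an event $\mathcal G_x$ ("$x$ is accepted"), such that*

1. $\mathbb P(\mathcal E^c)\le5e^{-q}$,
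2. $\mathbb P(\mathcal E\setminus\mathcal G_x)\le7e^{-\tau/16}$ *for every $x$,*
3. *for all unit vectors $x,y$,*
$$\mathbb P\Big(\mathcal E\cap\mathcal G_x\cap\mathcal G_y\cap\{|d_H(Ax,Ay)-\operatorname{ang}(x,y)|>C\varepsilon\}\Big)\le C\exp\Big(-c\varepsilon^2\min\Big\{k,\frac n{\log(1/\varepsilon)}\Big\}\Big).$$

**Proof of the upper bounds in Theorem 2.2 and Corollary 2.3.** Take $\varepsilon=\delta/C$ and $\tau=\lceil32\max\{t,\delta\sqrt n\}\rceil$, so that $q$ has the order of $\Lambda$. Discard the rejected points. By Markov's inequality, the probability that $\mathcal E$ holds and a fraction at least $e^{-t}$ is rejected is at most $7e^{t-\tau/16}\le7e^{-\delta\sqrt n}$.

Now sum item 3 over the $N^2$ pairs. Condition 2.1 absorbs the factor $N^2$, and $\varepsilon^2n/\log(1/\varepsilon)\ge q$. Adding $\mathbb P(\mathcal E^c)$ gives the upper bound of the theorem. For the corollary, take $t=\delta^2n/(C_0\log^7n)$. ∎

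## 3 Conclusions and Open Problems

Once a few points may be discarded, a circulant embedding attains the Gaussian number of bits with no factor of $\log n$ in the range of $N$. Our results leave the following gaps.

- **The last logarithm:** We do not know whether $\log(1/\delta)$ can be removed from item 2 of Condition 2.1. Without it, item 2 would follow from item 1 and $k\le n$.
- **The typical loss:** Corollary 2.3 locates the power of $\log n$ only between $1$ and $7$.
- **The plain map:** Theorem 2.4 does not determine the dependence on $\delta$.

The remaining sections contain the proofs. The letters $c,C$ denote absolute constants that may change between occurrences. We assume that $n$ exceeds an absolute constant. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_{[j]}$ for the Euclidean norm of the $j$ entries of $v$ of largest modulus. We will use the following observation:
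$$\|v\|_{[j]}\le a\ \Longrightarrow\ \text{fewer than $j$ entries exceed $a/\sqrt j$ in modulus, and together they have norm at most }a.\tag{3.1}$$

Let $F$ be the unitary Fourier matrix, and let $g=|Fh|$ entrywise, so that $\mathbb Eg_\omega^2=1$. For $z\in\mathbb R^n$ we have $C_hz=M_zh$, where the rows of $M_z$ are the cyclic shifts of $z$. Moreover,
$$\|M_z\|=\sqrt n\,\|Fz\|_\infty,\qquad\|C_hz\|=\sqrt n\,\|D_gFz\|.\tag{3.2}$$
Given a threshold $\theta$, let $z^\sharp$ be the part of $z$ carried by the frequencies where $|Fz|>\theta$, and let $z^\flat=z-z^\sharp$. Both vectors are real.

With $\varepsilon,\tau,q$ as in Theorem 2.5, set
$$\sigma=\sqrt{\tau/n},\qquad m=\lceil\varepsilon^2n/\log(1/\varepsilon)\rceil .$$
Then
$$q\le\tau\le n,\qquad\sigma\log^{7/2}n\le\sigma\sqrt q=\varepsilon,\qquad\frac mn\log\frac{2n}m\le C\varepsilon^2.\tag{3.3}$$
For $Q\in\{H,F\}$, define the symmetric convex set
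$$\mathcal W_Q=\{Qu:\ u\in\mathbb R^n,\ \|u\|\le2,\ \|u\|_1\le\sqrt\tau\}.$$
Its elements have sup norm at most $\sigma$.

## 4 Controlling the Spectrum of a Single Point

This section constructs $\mathcal E$ and $\mathcal G_x$ and proves the first two items of Theorem 2.5.

**Lemma 4.1.** *Let $Q\in\{H,F\}$ and $\|x\|=1$. With probability at least $1-2e^{-\tau/16}$ over $b$, we can write $QD_bx=p+\bar w$, where $p\in\mathcal W_Q$ and*
$$\|\bar w\|\le1,\qquad\|\bar w\|_\infty\le C\sqrt{\log n/n},\qquad\|\bar w\|_{[m]}\le C\varepsilon.\tag{4.1}$$

**Proof.** Let $\mathcal A$ be the set of sign vectors $b$ for which $QD_bx$ itself satisfies (4.1). Lemma A.1(d), (3.3) and Markov's inequality give $\mathbb P(\mathcal A)\ge1/2$. By Lemma A.1(b), with the stated probability there is $\bar b\in\operatorname{conv}\mathcal A$ with $\|b-\bar b\|\le\sqrt\tau$.

The conditions (4.1) are convex, so $\bar w=QD_{\bar b}x$ satisfies them. The vector $u=D_{b-\bar b}x$ has $\|u\|\le2$, and $\|u\|_1\le\sqrt\tau$ by Cauchy–Schwarz. ∎

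When such a decomposition exists, we fix one that depends only on $x$ and $b$. By (3.1), thresholding $\bar w$ at $\ell:=C\varepsilon/\sqrt m$ refines it to
$$QD_bx=p+f+\zeta,\qquad\|f\|_\infty\le\ell,\qquad\|\zeta\|\le C\varepsilon,\qquad\|\zeta\|_\infty\le C\sqrt{\log n/n}.\tag{4.2}$$

### 4.1 The event common to all points

Let $\phi(s)=\operatorname{sgn}(s)(|s|-2\ell)_+$, applied entrywise. Split $g=g'+g''$, where $g'=\min\{g,C\sqrt{\log n}\}$ entrywise and $C$ is large enough that $\mathbb E\|g''\|\le1$. Let $\mathcal E$ be the event that the following four bounds hold.

- **(E1)** $\big|\|D_r\phi(p)\|-\|\phi(p)\|\big|\le C\varepsilon$ for all $p\in2\mathcal W_H$.
- **(E2)** $\|FD_rp\|_{[m]}\le C\varepsilon$ for all $p\in\mathcal W_H$.
- **(E3)** $\|D_{g'}FD_rp\|_{[\tau]}\le C\varepsilon$ for all $p\in\mathcal W_H$.
- **(E4)** $\|g''\|\le C\sqrt q$.

**Lemma 4.2.** $\mathbb P(\mathcal E^c)\le5e^{-q}$.

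**Proof.** Each of the five estimates below fails with probability at most $e^{-q}$.

For (E1), apply Lemma B.1 with $u=q$ to the matrices $D_{\phi(p)}$. Lemma A.2 supplies the covering bound, because $\phi$ is $1$-Lipschitz.

The supremum in (E2) is a $\sigma$-Lipschitz function of $r$. Its mean is at most $C\varepsilon$ by Lemma B.2 and (3.3), so Gaussian concentration gives (E2). Likewise (E4) holds because $\|g''\|$ is $1$-Lipschitz in $h$.

For (E3), first apply Lemma B.1 to the matrices $n^{-1/2}M_v$ with $\|v\|_1\le2$. By (3.2) and Lemma A.2, its hypotheses hold with radius $2/\sqrt n$. Thus
$$\|D_gFv\|\le\|v\|+C\sqrt{q/n}\qquad\text{whenever }\|v\|_1\le2 .$$
Fix such an $h$. If $p\in\mathcal W_H$ and $a$ is a real unit vector, then $v=D_pa$ has $\|v\|_1\le2$ and $\|v\|\le\sigma$. Since $q\le\tau$, the supremum in (E3) is $C\sigma$-Lipschitz in $r$. By Lemma B.2 and the bound on $g'$, its mean is at most $C\sigma\log^{7/2}n\le C\varepsilon$. Gaussian concentration gives (E3). ∎

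### 4.2 Accepting a point

Let $z=D_rHD_bx$, and use the threshold $\theta=C_1\varepsilon/\sqrt m$, where $C_1$ is a large absolute constant. The event $\mathcal G_x$ states that the decomposition (4.2) exists for $Q=H$ and that
$$\|D_r\zeta\|\le C\varepsilon,\qquad\|z^\sharp\|\le C_1\varepsilon,\qquad\|C_hz^\sharp\|\le C\varepsilon\sqrt n.\tag{4.3}$$

**Lemma 4.3.** $\mathbb P(\mathcal E\setminus\mathcal G_x)\le7e^{-\tau/16}$.

**Proof.** Condition on a $b$ for which the decomposition exists. Outside an event of probability $4e^{-\tau}$ over $r$,
$$\|D_r\zeta\|\le C\varepsilon,\quad\|FD_r\bar w\|_{[m]}\le C\varepsilon,\quad\|FD_r\bar w\|_{[\tau]}\le C\sigma\sqrt{\log n},\quad\|Fz\|_\infty\le C\sigma .$$
Indeed, the means satisfy these bounds by (4.2) and Lemma A.1(d). The first three functions of $r$ are $C\sqrt{\log n/n}$-Lipschitz, and the last is $n^{-1/2}$-Lipschitz.

Suppose that $\mathcal E$ holds as well. Since $z=D_r\bar w+D_rp$, (E2) gives $\|Fz\|_{[m]}\le C_1\varepsilon$. Hence $\|z^\sharp\|\le C_1\varepsilon$ by (3.1). Also, by (E3), (E4) and (3.3),
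$$\|D_gFz\|_{[\tau]}\le\|g''\|\,\|Fz\|_\infty+C\sqrt{\log n}\,\|FD_r\bar w\|_{[\tau]}+\|D_{g'}FD_rp\|_{[\tau]}\le C\varepsilon.\tag{4.4}$$

Let $z^\circ$ be the part of $z^\sharp$ at the frequencies where $|Fz|\le C_1\varepsilon/\sqrt\tau$. The vector $z^\sharp-z^\circ$ occupies fewer than $\tau$ frequencies, so (4.4) bounds $\|D_gF(z^\sharp-z^\circ)\|$.

Finally, for any fixed $(b,r)$ with $\|z^\sharp\|\le C_1\varepsilon$, the function $h\mapsto\|D_gFz^\circ\|$ has mean at most $C_1\varepsilon$ and Lipschitz constant at most $C_1\varepsilon/\sqrt\tau$. It exceeds $3C_1\varepsilon$ with probability at most $e^{-\tau}$. By (3.2), this gives the last bound of (4.3). Adding the failure probability of Lemma 4.1 completes the proof. ∎

## 5 On the signs of Gaussian circulant pairs

The analysis in [13] needs the normalized differences of the points to be flat. This is a property of pairs, and deleting the points that are not flat does not provide it. We avoid it with an inequality that requires no lower bound on the covariance. The proof is the Brownian proof of Gaussian concentration (see [14]) with a quadratic correction.

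**Lemma 5.1.** *Let $X\sim\mathcal N(a,\Sigma)$ in $\mathbb R^M$, where $\Sigma$ has unit diagonal and $\|\Sigma\|\le L$. Suppose $\Psi:\{\pm1\}^M\to\mathbb R$ changes by at most $1$ when one sign is flipped. Then, for $0<\eta\le1$,*
$$\mathbb P\big(|\Psi(\operatorname{sgn}X)-\mathbb E\Psi(\operatorname{sgn}X)|\ge\eta M\big)\le2\exp(-\eta^2M/8L).$$

**Proof.** We may assume that $\Sigma$ is invertible. Otherwise, replace it by $(1-\rho)\Sigma+\rho I$ and let $\rho\to0$. The law of the signs converges because each coordinate is almost surely nonzero.

Let $X_s=a+\Sigma^{1/2}W_s$, where $W$ is a standard Brownian motion. For $s<1$, put
$$G(s,\xi)=\mathbb E\,\Psi(\operatorname{sgn}(\xi+X_1-X_s)),\qquad P_i(s,\xi)=\Phi\big(\xi_i/\sqrt{1-s}\big),\qquad\mu_i=\partial_iP_i,$$
where $\Phi$ is the normal distribution function. Moving $\xi_i$ affects $\Psi$ only when the $i$th sign flips, so $|\partial_iG|\le\mu_i$. Evaluated at $(s,X_s)$, both $G$ and $P_i$ are bounded martingales.

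Let $|\gamma|\le1/(4L)$, $\kappa=2L\gamma^2$, and $Z=\gamma G-\kappa\sum_iP_i^2$. Itô's formula gives
$$dZ=\langle v,dX\rangle-\kappa\|\mu\|^2ds,\qquad|v_i|\le(|\gamma|+2\kappa)\mu_i\le2|\gamma|\mu_i .$$
Since $\frac12v^*\Sigma v\le\kappa\|\mu\|^2$, the bounded process $e^Z$ is a supermartingale. Letting $s\to1$ and using $0\le\sum_iP_i^2\le M$, we obtain
$$\mathbb E\exp\big(\gamma(\Psi-\mathbb E\Psi)\big)\le\exp(2L\gamma^2M).$$
Apply Markov's inequality with $\gamma=\pm\eta/(4L)$. ∎

**Lemma 5.2.** *Let $\theta>0$ and $0<\eta\le1/4$. Fix $z,z'\in\mathbb R^n$ of norm at least $1/2$, with $\|z^\sharp\|,\|z'^\sharp\|\le\eta$. Outside an event of probability $6\exp(-\eta^2/512\theta^2)$ over $h$,*
$$\|C_hz^\sharp\|,\ \|C_hz'^\sharp\|\le\eta\sqrt n\quad\Longrightarrow\quad|d_H(C_hz,C_hz')-\operatorname{ang}(z,z')|\le9\eta .$$

**Proof.** The vectors $z^\flat,z'^\flat$ have norm at least $1/4$. By (3.2), the Gaussian vector
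$$\big(C_hz^\flat/\|z^\flat\|,\ C_hz'^\flat/\|z'^\flat\|\big)\in\mathbb R^{2n}$$
has unit variances and covariance of norm at most $32n\theta^2$. By Lemma 5.1, $d_H(C_hz^\flat,C_hz'^\flat)$ is within $\eta$ of its mean $\operatorname{ang}(z^\flat,z'^\flat)$, except with probability $2\exp(-\eta^2/512\theta^2)$. This mean is within $2\eta$ of $\operatorname{ang}(z,z')$, because $\operatorname{ang}(z,z^\flat)\le\pi^{-1}\arcsin(2\eta)\le\eta$, and likewise for $z'$.

Every shift of $z^\flat$ is orthogonal to every shift of $z^\sharp$. Hence $X=C_hz^\flat$ and $Y=C_hz^\sharp$ are independent. Condition on $Y$ with $\|Y\|\le\eta\sqrt n$. Each $X_i$ has density at most $2$, so
$$\mathbb E\,d_H(X,X+Y)\le2\|Y\|_1/n\le2\eta .$$
Lemma 5.1, applied to $(X,X+Y)/\|z^\flat\|$, gives $d_H(C_hz^\flat,C_hz)\le3\eta$ with the same failure probability as before. The same holds for $z'$, and the triangle inequality finishes the proof. ∎

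## 6 Perturbation analysis for accepted pairs

We now prove item 3 of Theorem 2.5. Put $w=HD_bx$, $w'=HD_by$, $z=D_rw$ and $z'=D_rw'$. Condition on a $b$ for which both points have a decomposition (4.2).

**• The effect of $r$:** Let $v_0$ be one of $w$, $w'$, $w+w'$, $w-w'$. The decompositions give
$$v_0=v+\zeta_0,\qquad v=p_0+f_0,\qquad p_0\in2\mathcal W_H,\qquad\|f_0\|_\infty\le2\ell .$$
On $\mathcal G_x\cap\mathcal G_y$, we have $\|\zeta_0\|,\|D_r\zeta_0\|\le C\varepsilon$.

Let $a=\phi(p_0)$. Then $|a_j|\le|v_j|$ and $|v_j-a_j|\le4\ell$, so $d_j=v_j^2-a_j^2$ satisfies $|d_j|\le8\ell|v_j|$. None of these quantities depends on $r$. With $\alpha=\|D_rv\|$ and $\beta=\|v\|$,
$$\alpha^2-\beta^2=\big(\|D_ra\|^2-\|a\|^2\big)+\sum_jd_j(r_j^2-1).\tag{6.1}$$
On $\mathcal E$, the first term has modulus at most $C\varepsilon(\beta+\varepsilon)$, by (E1).

For the sum we use a self-normalized bound of the type in [4]. For every real $s$,
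$$\mathbb E\exp\big(s(r_j^2-1)-s^2(r_j^2+1)\big)=\big[e^{2s+2s^2}(1-2s+2s^2)\big]^{-1/2}\le1,$$
since $(1+2s+2s^2)(1-2s+2s^2)=1+4s^4$. Take $s=\pm\lambda d_j$ and multiply over $j$. For $\lambda,u>0$, with probability at least $1-2e^{-u}$,
$$\Big|\sum_jd_j(r_j^2-1)\Big|\le64\lambda\ell^2(\alpha^2+\beta^2)+u/\lambda .$$
Choose $\lambda$ and $u$ so that $64\lambda\ell^2=\varepsilon/(2\beta+2\varepsilon)$ and $u=\varepsilon^2/(64\ell^2)=cm$. Since $\alpha^2+\beta^2\le|\alpha^2-\beta^2|+2\beta^2$, the right side is at most
$$\tfrac12|\alpha^2-\beta^2|+3\varepsilon(\beta+\varepsilon).$$
Now (6.1) gives $|\alpha^2-\beta^2|\le C\varepsilon(\beta+\varepsilon)$. Treating $\beta\ge\varepsilon$ and $\beta<\varepsilon$ separately, we get $|\alpha-\beta|\le C\varepsilon$.

Thus, on $\mathcal E\cap\mathcal G_x\cap\mathcal G_y$ and outside an event of probability $8e^{-cm}$, the map $D_r$ changes each of the four norms by at most $C\varepsilon$. In particular, normalizing $z$ and $z'$ moves them by at most $C\varepsilon$. Unit vectors $w,w'$ at an angle $\vartheta$ satisfy
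$$(\|w+w'\|,\ \|w-w'\|)=2\big(\cos\tfrac\vartheta2,\ \sin\tfrac\vartheta2\big),$$
and the same identity applies to the normalized $z,z'$. Since $HD_b$ is orthogonal, it follows that
$$\|z\|,\|z'\|\ge\tfrac12,\qquad|\operatorname{ang}(z,z')-\operatorname{ang}(x,y)|\le C\varepsilon.\tag{6.2}$$

**• The effect of $h$:** Condition on any $(b,r)$ for which (6.2) holds and $\|z^\sharp\|,\|z'^\sharp\|\le C_1\varepsilon$. Apply Lemma 5.2 with $\eta=C\varepsilon$ and $\theta=C_1\varepsilon/\sqrt m$. The premise of its implication holds on $\mathcal G_x\cap\mathcal G_y$, by (4.3). On that event, and outside a further event of probability $6e^{-cm}$,
$$|d_H(C_hz,C_hz')-\operatorname{ang}(x,y)|\le C\varepsilon .$$

**• The effect of $R$:** By Lemma A.1(c), subsampling changes the distance by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2k}$.

Adding the three probabilities proves Theorem 2.5. ∎

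## 7 Matching lower bounds

We complete the proofs of Theorem 2.2 and Corollary 2.3. Our lists contain repeated points, but only for convenience. Sufficiently small perturbations make the points distinct while preserving all codes with probability arbitrarily close to one.

Let $s$ be a power of two with $\nu=n/s\ge4$, so that $H=H_\nu\otimes H_s$. Write $\mathbf e_j$ for the standard basis vectors. For $1\le i\le s$, put
$$x^i=\mathbf e_1\otimes H_s\mathbf e_i,\qquad y^i=\mathbf e_2\otimes H_s\mathbf e_i .$$
These vectors have entries $\pm s^{-1/2}$ on two fixed disjoint blocks. The vectors $Hx^i$ and $Hy^i$ have entries $\pm\nu^{-1/2}$ on a common set of $\nu$ coordinates, and they agree on exactly half of that set. The sets for different $i$ are disjoint.

The cosine between $D_rHx^i$ and $D_rHy^i$ is therefore $(U-V)/(U+V)$, with $U,V$ independent $\chi^2_{\nu/2}$ variables. Its density on $[-1,1]$ is a multiple, at least $1/2$, of $(1-\xi^2)^{\nu/4-1}$. Integrating over $[7\delta,8\delta]$ gives
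$$\mathbb P\big(\operatorname{ang}(D_rHx^i,D_rHy^i)\le\tfrac12-2\delta\big)\ge\tfrac\delta2e^{-32\delta^2\nu}.\tag{7.1}$$
Given $r$, this angle is the mean of $d_H(AD_bx^i,AD_by^i)$. On the event in (7.1), Markov's inequality shows that this distance is below $\frac12-\delta$ with probability at least $2\delta$. Hence, for every $b$,
$$\mathbb P\big((D_bx^1,D_by^1)\text{ is distorted}\mid b\big)\ge\delta^2e^{-32\delta^2n/s}.\tag{7.2}$$
The factor $\delta^2$ is harmless, since $\delta^2\ge1/n\ge e^{-\Lambda}$. We use one example for each term of the minimum.

**• The term $\delta^2n/t$:** Suppose $t\ge\delta\sqrt n$, and take $s\in(t/4,t/2]$. Let $T_s$ list all $2^{s+1}$ vectors with entries $\pm s^{-1/2}$ on one of the two blocks, each at least $N2^{-s-2}$ times. This list contains $D_bx^i$ and $D_by^i$ for every $b$ and $i$. If such a pair is distorted, all copies of one of its members must be removed. The loss is then at least $2^{-s-2}\ge e^{-t}$, so (7.2) gives $\mathsf P_A(t)\ge e^{-C\delta^2n/t}$.

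**• The term $\delta\sqrt n$:** Take $s\in(\delta\sqrt n/2,\delta\sqrt n]$, and divide the list as evenly as possible between $x^1$ and $y^1$. With probability $4^{-s}$, the vector $b$ equals $1$ on both blocks. By (7.2), the loss is at least $1/3\ge e^{-t}$ with probability at least $e^{-C\delta\sqrt n}$.

**• The term $\delta^2k$:** Suppose $\delta^2k\le\Lambda$, which implies $k\le n/2$. Divide the list evenly between $\mathbf e_1$ and $\mathbf e_2$. Flipping $b_2$ negates the second code. So, with probability at least $1/2$, the two codes differ in at least $n/2$ positions before subsampling.

Let $K$ count the sampled positions among $n/2$ of these. For $k/2\le j\le k/2+3\delta k$,
$$\frac{\mathbb P(K=j+1)}{\mathbb P(K=j)}=\frac{(n/2-j)(k-j)}{(n/2-k+j+1)(j+1)}\ge\Big(\frac{k-j}{j+1}\Big)^2\ge e^{-C\delta}.$$
By symmetry and Chebyshev's inequality, $K\in[k/2,k/2+\delta k]$ with probability at least $1/4$. Shifting this interval by $\lfloor\delta k\rfloor+1$ gives $\mathbb P(K>k/2+\delta k)\ge e^{-C\delta^2k}$. On this event the pair is distorted and the loss is at least $1/3$. This proves Theorem 2.2. ∎

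**Proof of the lower bound in Corollary 2.3.** Let $\nu$ be the largest power of two with $64\delta^2\nu\le\log n$, and use the list $T_s$. Here $s$ has order $\delta^2n/\log n$. The $s$ events in (7.1) are independent, and each has probability at least $\delta/(2\sqrt n)$. With probability $1-o(1)$, one of them occurs.

Condition on such an $r$, and fix the corresponding $i$. Each coordinate of the two full-length codes involves only $\nu$ entries of $h$, so it is independent of all but at most $\nu^2$ coordinates. Their distance therefore has variance at most $\nu^2/n=o(1)$. Since $k\to\infty$, the pair is distorted with probability $1-o(1)$. The loss is then at least $2^{-s-2}$. ∎

## 8 Removing the Hadamard layer

This section proves Theorem 2.4.

**• Lower bound:** Let $x$ equal $s^{-1/2}$ on the multiples of $\nu=n/s$ and vanish elsewhere. Let $y$ be its shift by one position. Then $C_hx$ repeats $\nu$ independent normal values, and $C_hy$ is a shift of $C_hx$. With probability $2^{-\nu}$ all these values are positive, so the orthogonal vectors $D_bx,D_by$ receive the same code.

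Use this in place of (7.2) in the first two examples of Section 7, with $s\sim t$ when $t\ge\sqrt n$, and with $s\sim\sqrt n$, respectively. The third example applies unchanged when $k\le\sqrt n$.

**• Accepted points:** Take $\varepsilon=c\delta^2$ and $\tau=\lceil32\max\{t,\sqrt n\}\rceil$, and define $q,\sigma,m,\ell$ as before. For large $C_\delta$, we have $q\ge\varepsilon^{-2}\log^7n$ and $\varepsilon\sigma\ge\ell$.

Accept $x$ if (4.2) exists with $Q=F$ and $\|D_g\zeta\|\le C\varepsilon$. By Lemma 4.1 and Gaussian concentration, $x$ is rejected with probability at most $3e^{-\tau/16}$. By Lemmas A.2 and B.1, outside an event of probability $e^{-q}$,
$$\|D_gp\|\le3\quad\text{for all }p\in\mathcal W_F.\tag{8.1}$$

**• Level sets for a pair:** Fix $b$ and place the decompositions of $x$ and $y$ side by side. Thus $p,f,\zeta$ are now $n\times2$ matrices, and $|p_\omega|$ is the norm of row $\omega$. All frequency sets below are symmetric, so all columns are Fourier transforms of real vectors.

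Let $\rho_j=2^{1-j}\sigma$, and let $J$ be the last index with $\varepsilon\rho_J\ge\ell$. Then $1\le J\le C\log n$. For $1\le j\le J$, Lemma A.2 gives an approximation $p^j$ with $\max_\omega|p_\omega-p^j_\omega|\le\varepsilon\rho_j$, taken from a fixed set of size at most $\exp(C4^j\varepsilon^{-2}\log^2n)$.

Let $I_j$ consist of the $\omega$ for which $j$ is the first index with $|p^j_\omega|\ge2\rho_j$. On $I_j$, we have $|p_\omega|\ge\rho_j$ and $|p^j_\omega|\le7\rho_j$. Let $v^j$ be the restriction of $p^j$ to $I_j$. Let $v^{J+1}$ be the restriction of $p+f$ to the set $I_{J+1}$ of remaining frequencies. Its rows have norm at most $10\ell/\varepsilon$.

Put $v=\sum_{j\le J+1}v^j$. The error $\Delta=p+f+\zeta-v$ satisfies $|\Delta_\omega|\le|\zeta_\omega|+3\varepsilon|p_\omega|$. Hence $\|\Delta\|_F\le C\varepsilon$. If both points are accepted and (8.1) holds, then also $\|D_g\Delta\|_F\le C\varepsilon$.

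**• Revealing one level at a time:** Choose a $2\times2$ matrix $\Sigma$, from a fixed grid of size $\varepsilon^{-C}$, with $v^*v\preceq\Sigma\preceq v^*v+\varepsilon^2I$. For a fixed $1$-Lipschitz function $\psi$ on $\mathbb R^2$, define
$$\Pi_j=\frac1n\sum_{i=1}^n\mathbb E_{\gamma_j}\psi\Big(\big(C_hF^*(v^1+\dots+v^j)\big)_i+\gamma_j\Big),\qquad\gamma_j\sim\mathcal N\Big(0,\ \Sigma-\sum_{a\le j}(v^a)^*v^a\Big).$$
Let $S=\frac1n\sum_i\psi\big((C_hD_bx)_i,(C_hD_by)_i\big)$. The two bounds on $\Delta$ give
$$|\Pi_0-\mathbb E_hS|\le C\varepsilon,\qquad|\Pi_{J+1}-S|\le C\varepsilon .$$

Condition on the components of $h$ at frequencies outside $I_j$. Then $\Pi_j$ has mean $\Pi_{j-1}$. By (3.2), it is Lipschitz in the remaining component of $h$, with constant $\max_\omega|v^j_\omega|$.

For $j\le J$, the function $\Pi_j-\Pi_{j-1}$ of $h$ is determined by $(\Sigma,p^1,\dots,p^j)$. Take a union bound over these choices. Outside one event of probability $e^{-q}$, for all pairs and all $b$ at once,
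$$\sum_{j\le J}|\Pi_j-\Pi_{j-1}|\le C\sum_{j\le J}\rho_j\big(2^j\varepsilon^{-1}\log n+\sqrt q\big)\le C\varepsilon .$$
For a given pair, the last increment exceeds $\varepsilon$ in modulus with probability at most $2\exp(-\varepsilon^4/200\ell^2)\le2e^{-c_\delta n}$. Otherwise $|S-\mathbb E_hS|\le C\varepsilon$.

**• Conclusion:** Enclose the indicator of $\{\operatorname{sgn}\xi_1\ne\operatorname{sgn}\xi_2\}$ between two $(20/\delta)$-Lipschitz functions with values in $[0,1]$. Choose them to agree with the indicator unless $\min\{|\xi_1|,|\xi_2|\}\le\delta/20$. Their Gaussian means are within $\delta/10$ of $\operatorname{ang}(x,y)$. Applying the preceding estimate to both functions, after rescaling, bounds the distortion before subsampling by $\delta/10+C\varepsilon/\delta\le\delta/2$.

Lemma A.1(c) and the counting argument of Section 2 now give
$$\mathsf P_B(t)\le3e^{-q}+3e^{t-\tau/16}+N^2\big(4e^{-c_\delta n}+2e^{-\delta^2k/2}\big).$$
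The theorem follows after decreasing the constant $c_\delta$ in its statement. ∎

## A Standard results

**Lemma A.1.**

(a) *(Gaussian concentration.) An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2u}$ with probability at most $e^{-u}$.*

(b) *(Talagrand [16].) For nonempty $\mathcal A\subseteq\{\pm1\}^n$, we have $\mathbb E\exp(\operatorname{dist}(b,\operatorname{conv}\mathcal A)^2/16)\le1/\mathbb P(\mathcal A)$.*

(c) *(Hoeffding [10].) The average of $k$ samples without replacement from a list of numbers in $[0,1]$ differs from the full average by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2k}$.*

(d) *If $Q\in\{H,F\}$, $\xi\in\{b,r\}$ and $x\in\mathbb R^n$ has $\|x\|\le1$, then $\mathbb E\|QD_\xi x\|_{[j]}^2\le8(j/n)\log(2n/j)$.*

For (d), each entry of $v=QD_\xi x$ is subgaussian and satisfies $\mathbb E\exp(n|v_i|^2/8)\le2$. Jensen's inequality then gives $\exp\big(\frac n{8j}\mathbb E\|v\|_{[j]}^2\big)\le2n/j$.

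**Lemma A.2 (Maurey).** *Let $Q\in\{H,F\}$ and $0<\rho\le a$. The set $\{Qu:u\in\mathbb R^n,\ \|u\|_1\le a\sqrt n\}$ contains a $\rho$-net for the sup norm of size at most $\exp(Ca^2\rho^{-2}\log^2n)$.*

**Proof.** Each element is the mean of a random vector with values in $\{0,\pm a\sqrt n\,Q\mathbf e_j\}$, whose entries are bounded by $a$. By Hoeffding's inequality, an average of $L=\lceil Ca^2\rho^{-2}\log n\rceil$ independent copies is within $\rho$ of the mean with positive probability. There are at most $(2n+1)^L$ such averages. ∎

## B Results on random matrices

**Lemma B.1.** *Let $\mathcal M$ be a family of real $n\times n$ matrices of norm at most $a$. Suppose that, for every $0<\rho\le a$, it is covered by $\exp(Ca^2\rho^{-2}\log^2n)$ spectral-norm balls of radius $\rho$. Let $\xi$ be a standard Gaussian vector and $u\ge\log^4n$. With probability at least $1-e^{-u}$,*
$$\big|\|M\xi\|-\|M\|_F\big|\le Ca\sqrt u\qquad\text{for all }M\in\mathcal M .$$

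**Proof.** Theorem 3.1 and inequality (2.1) of [11] give the following. Suppose a family has spectral norms at most $a$, Frobenius norms at most $d$, and spectral-norm covering numbers $\mathcal N(\rho)$. Put $\Gamma=a\sqrt u+\int_0^a\sqrt{\log\mathcal N(\rho)}\,d\rho$. Then, with probability at least $1-2e^{-2u}$,
$$\sup_M\big|\|M\xi\|^2-\|M\|_F^2\big|\le C\Gamma(d+\Gamma).$$

Use the hypothesis for $\rho\ge a/n$, and the volume bound $\log\mathcal N(\rho)\le n^2\log(3a/\rho)$ for smaller $\rho$. The integral is at most $Ca\log^2n$, so $\Gamma\le Ca\sqrt u$.

Apply the estimate to the subfamilies $\{\|M\|_F\le d\}$, with $d=2^ja\sqrt u$ and $0\le j\le\log_2n$. For $j=0$ it gives the claim directly. If $j\ge1$ and $d/2<\|M\|_F\le d$, divide it by $\|M\xi\|+\|M\|_F\ge d/2$. A union bound over $j$ finishes the proof. ∎

In the next lemma it is essential that the first term carries no extra factor of $\log n$. To achieve this, we add the variances of the levels instead of their norms.

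**Lemma B.2.** *For $1\le m'\le n$,*
$$\mathbb E\sup_{p\in\mathcal W_H}\|FD_rp\|_{[m']}\le C\sqrt{\frac{m'}n\log\frac{2n}{m'}}+C\sigma\log^3n .$$

**Proof.** Let $\rho_j=2^{-j}\sigma$ and $J=\log_2n$. Put $p^0=0$. For $1\le j\le J$, Lemma A.2 gives $p^j$ with $\|p-p^j\|_\infty\le\rho_j$, taken from a fixed set of size at most $\exp(C4^j\log^2n)$.

Let $I_j$ consist of the coordinates $i$ for which $j$ is the first index with $|p^j_i|\ge2\rho_j$. On $I_j$, we have $|p_i|\ge\rho_j$ and $|p^j_i|\le7\rho_j$. In particular, $\sum_j|I_j|\rho_j^2\le4$.

Let $v^{j,0}$ be the restriction of $p^j$ to $I_j$. For $1\le l\le J-j$, let $v^{j,l}$ be the restriction of $p^{j+l}-p^{j+l-1}$ to $I_j$. Then
$$\|v^{j,l}\|_\infty\le7\rho_{j+l},\qquad\sum_j\|v^{j,l}\|^2\le(14\cdot2^{-l})^2,\qquad\Big\|p-\sum_{j,l}v^{j,l}\Big\|_\infty\le3\rho_J .$$
The remainder contributes at most $3\rho_J\mathbb E\|r\|\le3\sigma$. It therefore suffices to prove, for each $0\le l<J$ and each $Q\in\{\operatorname{Re}F,\operatorname{Im}F\}$, that
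$$\mathbb E\sup_p\Big\|QD_r\sum_jv^{j,l}\Big\|_{[m']}\le C2^{-l}\sqrt{\frac{m'}n\log\frac{2n}{m'}}+C\sigma\log^2n.\tag{B.1}$$

Fix $l$ and write $v^j=v^{j,l}$. Put $\beta=14\cdot2^{-l}$ and $\lambda=\beta\sqrt{(2/n)\log(2n/m')}$. With $\gamma$ an independent standard normal variable, define
$$y_j=QD_r(v^1+\dots+v^j),\qquad s_j^2=\frac1n\Big(\beta^2-\sum_{i\le j}\|v^i\|^2\Big),\qquad\Pi_j^2=\sum_\omega\mathbb E_\gamma\big(|y_{j,\omega}+s_j\gamma|-\lambda\big)_+^2 .$$
The function $(|\cdot|-\lambda)_+^2$ is convex, so its Gaussian average increases with the variance. Consequently $\|y_j\|_{[m']}\le\lambda\sqrt{m'}+\Pi_j$. The bound $\mathbb E(|\gamma|-a)_+^2\le e^{-a^2/2}$ gives $\Pi_0\le\beta\sqrt{m'/n}$.

Fix a possible sequence $(p^1,\dots,p^{j+l})$. It determines $I_j$ and $v^1,\dots,v^j$. Condition on $r$ outside $I_j$, which fixes $y_{j-1}$. Each entry of $y_j-y_{j-1}$ is a centered normal variable of variance at most $\|v^j\|^2/n=s_{j-1}^2-s_j^2$. By convexity, the conditional mean of $\Pi_j^2$ is at most $\Pi_{j-1}^2$, so that of $\Pi_j$ is at most $\Pi_{j-1}$. Moreover, $\Pi_j$ is $7\rho_{j+l}$-Lipschitz in the remaining coordinates of $r$. Hence
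$$\mathbb P\big(\Pi_j-\Pi_{j-1}>7\rho_{j+l}\sqrt{2u}\big)\le e^{-u}.$$

There are at most $\exp(C4^{j+l}\log^2n)$ possible sequences, so
$$\mathbb E\sup_p(\Pi_j-\Pi_{j-1})_+\le C\rho_{j+l}\,2^{j+l}\log n=C\sigma\log n .$$
Summing over $j$ proves (B.1), and summing (B.1) over $l$ proves the lemma. ∎
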